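# ONE SEED SUFFICES: A SHORT PROOF OF THE GNN⁺ SHORTEST PATHS THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing networks need depth times representation size linear in the number of nodes $n$ to approximate all pairs shortest paths. Awasthi, Das and Gollapudi showed that their $GNN^+$ networks achieve a $(2c-1)$-approximation with small depth and few parameters. Their proof imports the correctness of the network from the theory of distance sketches, and the lower bound from communication complexity. We prove both from first principles. The key observation is that a seed set separates two nodes whenever it has just one seed near the pair. This replaces the alternating balls and the separate hit and miss estimates of Matoušek's classical argument with one nested family of sets and one exact probability. We keep the original architecture and use $O(1)$ parameters.

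## 1 INTRODUCTION

Graph Neural Networks (GNNs) compute by exchanging messages along edges, which limits how quickly they can recover global quantities such as distances (Loukas, 2020). Awasthi et al. (2021) address this by running several shallow GNNs in parallel and pooling the results. Their leading result concerns all pairs shortest paths in unweighted graphs. It is their Theorem 1, made formal in their Theorems 6 and 8, and it is the theorem we reprove here. Its network is easy to describe, but the reason it works is left to a citation, and so is the lower bound. We therefore ask: *how little does a complete proof require?*

**Model for GNNs.** Graphs are connected, undirected and unweighted, with $n\ge3$ labeled nodes, maximum degree $d$ and diameter at most $D$. In a $GNN^{mp}$ network of depth $L$ and representation size $B$, each node receives a $B$-bit state from each neighbor in each of $L$ rounds. Node $s$ then reports its distances to the other nodes, using any function of its label, its neighbors' labels and everything it has received. This is the convention of the distributed lower bound that Awasthi et al. invoke. Section 4 also covers a global readout of the final states.

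**$GNN^+$ Networks.** A $GNN^+$ block consists of parallel GNN modules with shared weights and different initializations, followed by parallel pooling modules with shared weights. We count resources as Awasthi et al. do. Shared weights count once as parameters, and a recurrent GNN module contributes one round to the size and all its rounds to the depth.

**Overview of Results.** Write $d_G$ for the shortest path distance. A table $\tilde d$ is *$\alpha$-approximate* if
$$d_G(s,t)\le\tilde d(s,t)\le\alpha\,d_G(s,t)\qquad\text{for all }s\ne t .$$

**Theorem 1** (Informal Theorem). *For every constant $c>1$ and every fixed graph, some $GNN^+$ network of depth $O(D\log d+\log n)$, size $O(n^{2+1/c})$ and $O(1)$ parameters computes $(2c-1)$-approximate all pairs shortest paths. In contrast, a $GNN^{mp}$ network that achieves any constant approximation on all graphs has $B\cdot L=\Omega(n)$.*

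The formal statements are Theorems 2 and 3. They imply the bounds of Awasthi et al., which allow $\tilde O(n^{2/c})$ parameters and whose formal lower bound assumes $\alpha<3/2$. For integer $c$ we use $\Theta(n^{1/c}\log n)$ GNN modules, as they do. For other $c$ we use $\Theta(n^{1/\lfloor c\rfloor}\log n)$, and Section 4 shows that their module count cannot hold for all real $c$.

## 2 RELATED WORK

Describing a point by its distances to random sets goes back to Bourgain (1985). Awasthi et al. cite Das Sarma et al. (2010) for the correctness of their network. The guarantee needed for their estimator, the largest coordinate difference, is the $\ell_\infty$ embedding theorem of Matoušek (1996). Le et al. (2025) give a recent account of both results.

The simplest earlier proof we know is the one in Matoušek (2002, Section 15.7). It grows balls centered alternately at $s$ and $t$. Their sizes need not increase, so a suitable consecutive pair is found by a case distinction and a pigeonhole argument. One ball is replaced by its interior to make the pair disjoint. The probabilities of hitting one ball and missing the other are then estimated separately, with the sampling rate capped at $1/2$.

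We keep Matoušek's sampling plan and final union bound, and replace the steps just listed by Lemma 1. The event that a neighborhood contains exactly one seed is borrowed. Das Sarma et al. use it on unions of two *large* balls, so that $s$ and $t$ share a nearest seed. Their estimator must then store and compare the identities of seeds. Chakarov et al. (2026) use such an event around a single point for Euclidean embeddings. Our contribution is to apply it to unions of two *small* balls, where the lone seed is near one node and far from the other. We have not seen Matoušek's theorem proved this way.

For the lower bound, Awasthi et al. combine Loukas (2020) with the communication complexity reduction of Holzer & Wattenhofer (2012). We instead count the bits crossing one edge, an idea due to Lenzen & Patt-Shamir (2013) and Nanongkai (2014).

## 3 SHORTEST PATHS

We begin with the limitation of message passing.

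**Theorem 2.** *Let $1\le\alpha<D/2$ and $D<n$. A $GNN^{mp}$ network that computes $\alpha$-approximate all pairs shortest paths on all $n$-node trees of diameter at most $D$ has $B\cdot L\ge n-D$.*

*Proof.* Fix a path $p_0,p_1,\dots,p_{D-1}$, and attach each of the other $n-D$ nodes as a leaf to either $p_1$ or $p_{D-1}$. This gives $2^{n-D}$ trees of diameter at most $D$. An attached leaf is at distance $2$ or $D$ from $p_0$, according to the choice made. Since $2\alpha<D$, the output of $p_0$ determines the tree. But $p_0$ has the same local input in all these trees, and it receives only $BL$ bits, all from $p_1$. Hence $2^{BL}\ge2^{n-D}$. $\square$

Taking $D=3$ covers $\alpha<3/2$, and taking $D=\lfloor2\alpha\rfloor+1$ covers any constant $\alpha$.

**The $GNN^+$ Network.** Put
$$q=\lfloor c\rfloor,\qquad K=n^{1/q},\qquad R=\lceil3eK\ln n\rceil,\qquad k=qR .$$
A *level $j$ seed set* contains each node independently with probability $K^{-j}$. Draw $R$ independent seed sets at each level $j=1,\dots,q$, and list them as $S_1,\dots,S_k$. The draw does not depend on the edges of $G$.

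The $i$th GNN module uses breadth first search (BFS) to compute $d_G(v,S_i)=\min_{w\in S_i}d_G(v,w)$ at every node $v$, where we set $d_G(v,\emptyset)=n$. The pooling module of the pair $s,t$ outputs
$$\tilde d(s,t)=(2q-1)\max_{i\le k}\,\bigl|d_G(s,S_i)-d_G(t,S_i)\bigr| .\tag{1}$$
This is the architecture of Figure 2 in Awasthi et al. (2021). We include the factor $2q-1$ because the unscaled maximum can underestimate the distance.

**Theorem 3.** *Let $c>1$ be a constant, and let $G$ be a graph.*

*(a) With probability at least $1-1/n$, the table (1) is $(2q-1)$-approximate, and hence $(2c-1)$-approximate. The network has depth $O(D\log d+\log n)$, $O(1)$ parameters and size $O(n^{2+1/q}\log n)$.*

*(b) Once $G$ and the seed sets are fixed, the network can be pruned, without changing its output, to size $O(n^2\log^2n)$, which is $O(n^{2+1/c})$.*

For integer $c$, part (a) gives the size bound reached in the original proof. Part (b) gives the smaller bound in the original statement, using that statement's hypothesis of a fixed topology. We need two lemmas, and the first contains the whole idea.

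**Lemma 1.** *Let $s\ne t$ and $\Delta=d_G(s,t)/(2q-1)$. For some $j\in\{1,\dots,q\}$, a level $j$ seed set $S$ satisfies*
$$\Pr\bigl[\,|d_G(s,S)-d_G(t,S)|\ge\Delta\,\bigr]\ge\frac1{eK}.$$

*Proof.* Let $U_j$ be the set of nodes within distance $j\Delta$ of $\{s,t\}$. Take the least $j\ge1$ with $|U_j|\le K^j$. Then $j\le q$, since $K^q=n$. Also $|U_{j-1}|\ge K^{j-1}$, by minimality and because $|U_0|=2$. With $p=K^{-j}$, the probability that $S\cap U_j=\{w\}$ for some $w\in U_{j-1}$ is
$$|U_{j-1}|\,p\,(1-p)^{|U_j|-1}\ \ge\ \frac1K(1-p)^{1/p-1}\ \ge\ \frac1{eK}.$$
Suppose this happens, and assume by symmetry that $d_G(s,w)\le(j-1)\Delta$. The triangle inequality gives $d_G(t,w)\ge(2q-j)\Delta\ge j\Delta$, and every other seed lies outside $U_j$. So $d_G(t,S)\ge j\Delta$, while $d_G(s,S)\le(j-1)\Delta$. $\square$

The second lemma is the routine implementation. As in Awasthi et al., it uses the standard ReLU formulas for minimum and maximum (see Arora et al., 2016).

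**Lemma 2.** *On a graph with $m$ edges, a BFS module can be built with depth $O(D\log d)$ and size $O(n+m)$. A pooling module can be built with depth $O(\log k)$ and size $O(k)$. Both use $O(1)$ parameters.*

*Proof.* Let $\sigma(x)=\max(x,0)$. For $a,b\ge0$,
$$\min(a,b)=\sigma(a)-\sigma(a-b),\quad\max(a,b)=\sigma(b)+\sigma(a-b),\quad|a-b|=\sigma(a-b)+\sigma(b-a).$$
Initialize $x_v=0$ on $S$ and $x_v=n$ elsewhere. In each round, update all nodes by
$$x_v\leftarrow\min\bigl(\{x_v\}\cup\{x_u+1:u\text{ adjacent to }v\}\bigr).$$
By induction, after $\ell$ rounds $x_v$ is the distance from $v$ to $S$ if some seed is within distance $\ell$, and is $n$ otherwise. So $D$ rounds suffice. A balanced tree of binary minima performs the update at $v$ with depth $O(\log d)$ and size $O(1+\deg v)$.

Formula (1) consists of $k$ absolute differences, a balanced tree of binary maxima and one scaling. Both modules therefore consist of copies of a constant number of constant-size gadgets, and the copies share their weights. $\square$

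*Proof of Theorem 3.* (a) The triangle inequality gives $|d_G(s,S)-d_G(t,S)|\le d_G(s,t)$ for every $S$. Thus $\tilde d(s,t)\le(2q-1)d_G(s,t)$ always holds. By Lemma 1,
$$\Pr\bigl[\tilde d(s,t)<d_G(s,t)\bigr]\le\Bigl(1-\frac1{eK}\Bigr)^R\le n^{-3},$$
and a union bound over the pairs proves the approximation guarantee. There are $k=O(n^{1/q}\log n)$ BFS modules and $\binom n2$ pooling modules. Lemma 2 gives the stated depth and parameter count, and size $O(kn^2)$.

(b) In each pooling module keep only an index $i$ attaining the maximum in (1). Pooling now has total size $O(n^2)$.

For nonempty $S_i$, let $F_i$ contain one edge from each $v\notin S_i$ to a neighbor closer to $S_i$. For empty $S_i$, let $F_i$ be empty. Any spanning subgraph of $G$ containing $F_i$ preserves all distances to $S_i$, so module $i$ returns the same values on it.

If $q\ge2$, run all modules on the common subgraph $F_1\cup\dots\cup F_k$, which has at most $kn$ edges. Since $k=O(\sqrt n\log n)$, their total size is $O(k^2n)=O(n^2\log^2n)$. If $q=1$, run module $i$ on $F_i$, for total size $O(kn)=O(n^2\log n)$. $\square$

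If weights are not shared inside a pooling module, it has $O(k)$ nonzero weights. This is still $\tilde O(n^{2/c})$, because $q\ge c/2$. The proof of (a) also applies with $q=\lceil\log_2n\rceil$, and gives an $O(\log n)$-approximation from $O(\log^2n)$ modules.

## 4 THE NUMBER OF MODULES

The proof of Theorem 1 is complete. This section explains why $c$ is rounded, and what changes if more modules are allowed.

**Non-integer $c$.** We use a counting argument in the style of Matoušek (1996) and Thorup & Zwick (2005).

**Proposition 1.** *Let $1\le\alpha<3$. There are at least $2^{n^2/4-n}$ graphs of diameter at most $3$ on the same $n$ nodes, no two of which share an $\alpha$-approximate table.*

*Proof.* In the balanced complete bipartite graph, fix a spanning tree formed by the stars of two adjacent nodes. Take all $2^{\lfloor n^2/4\rfloor-n+1}$ subgraphs containing this tree. Any two of them differ on some edge. Its endpoints have distance $1$ in one graph and, by parity, at least $3$ in the other. $\square$

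On these graphs $k$ BFS modules have at most $5^{nk}$ possible outputs, however the seeds are chosen. So any fixed pooling rule, such as (1), needs $k=\Omega(n)$ to achieve a factor below $3$. In particular, $\Theta(n^{1/c}\log n)$ modules cannot give the factor $2c-1$ when $1<c<2$.

The same count applies to a $GNN^{mp}$ network whose output is an arbitrary function of all $n$ final states. It gives $B\ge n/4-1$ for $\alpha<3$. The lower bound of Awasthi et al. therefore holds under that output convention too.

**Allowing $n$ Modules.** If one asks only for the bounds on size, depth and parameters, randomness can be dropped as well. We use the greedy spanner of Althöfer et al. (1993), and include its standard analysis.

**Proposition 2.** *For a constant integer $c\ge2$ and a fixed graph $G$, the upper bounds of Theorem 1 are met by $n$ single-seed BFS modules running on one greedily chosen subgraph.*

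*Proof.* Scan the edges of $G$, keeping an edge unless the edges already kept join its endpoints by a path of length at most $2c-1$. The resulting graph $H$ satisfies $d_G\le d_H\le(2c-1)d_G$ and has no cycle of length at most $2c$.

Suppose a nonempty subgraph of $H$ had all degrees above $n^{1/c}+1$. Then more than $n$ non-backtracking walks of length $c$ would leave one node. Two of them would end at the same node, producing a cycle of length at most $2c$. We can therefore empty $H$ by repeatedly deleting a node of degree at most $n^{1/c}+1$, so $H$ has $O(n^{1+1/c})$ edges.

Run one BFS module from each node of $H$ for $(2c-1)D$ rounds, and let each pooling module copy $d_H(s,t)$. By Lemma 2 this network has size $O(n^{2+1/c})$, depth $O(D\log d)$ and $O(1)$ parameters. $\square$
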